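# A Finite Model Criterion for Equality-Free Covering Clauses, and the Finite Model Property of $\mathcal E^+$ and $\mathcal S^+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution certifies satisfiability by means of Herbrand models, which are usually infinite. In work on the alternating-time $\mu$-calculus, Humml, Schröder and Pattinson obtain finite models instead by using equationally complete algebras, a method that already fails for the atom $P(f(x,y))$. We prove a finite model theorem that does not need such algebras. It concerns finite equality-free sets of *covering* clauses, in which every non-ground compound term contains all variables of its clause. Terms may be nested to any depth.

Suppose that such a set has a saturation under ordered resolution with selection, up to subsumption and tautologies, that avoids the empty clause and in which every eligible literal contains all variables of its clause. We show that the set then has a model of at most doubly exponential size. The saturation may be infinite, and neither of the two conditions on variables can be dropped. We also obtain the finite model property for the resolution-decidable classes $\mathcal E^+$ and $\mathcal S^+$, and for equality-free triguarded and Krom clause sets with weakly covering literals. This extends the finite model theorems for the equality-free Gödel, Maslov, guarded and triguarded classes to nested function terms. Our main tool is an amalgamation criterion that characterizes finite satisfiability of covering clause sets.

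## 1 Introduction

Resolution decides many fragments of first-order logic [9, 10, 19]. When it does not derive the empty clause, the completeness theorem supplies a model whose elements are the ground terms. Applications often need a *finite* model. For instance, Humml, Schröder and Pattinson [17] use resolution to construct concurrent games for the alternating-time $\mu$-calculus (AMC) with disjunctive explicit strategies, and the elements of their models are the moves of the agents. They show that consistency under resolution transfers to every *equationally complete* algebra. They then build a finite algebra of this kind for the terms that they need, using colours to imitate the occurs check.

This raises the question of when consistency under resolution yields finite models. Equational completeness gives only a narrow answer, because it forces functions to be injective as soon as an atom hides their arguments (Remark 2.3). The question is of particular interest for *ordered* resolution, which underlies most resolution decision procedures. Two standard classes decided in this way are $\mathcal E^+$ and $\mathcal S^+$ [9, 10]. They extend the Ackermann, Gödel and Skolem classes by nested function terms, subject to the condition that compound terms contain all relevant variables. The function-free classes have the finite model property [4]. To our knowledge, it has not been established for $\mathcal E^+$ or $\mathcal S^+$.

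We treat clauses with this *covering* condition in general. All clause sets are equality-free, and the sets for which we construct models are finite. Our results are as follows.

1. A covering clause set has a finite model if and only if, possibly after adding predicate symbols, it has a family of local models that is closed under substitution and amalgamation (Theorem 4.2).
2. Satisfiable sets in $\mathcal E^+$ and $\mathcal S^+$ have finite models. So do satisfiable triguarded clause sets and Krom clause sets whose literals are weakly covering (Theorem 5.1, Corollary 5.2).
3. A covering clause set has a finite model whenever it has a saturation under ordered resolution, without the empty clause, in which all eligible literals contain all variables of their clause (Theorem 6.1). Redundancy is limited to subsumption and tautologies. Termination is not required.

In the last two cases, the models have at most doubly exponential size. As an application, we show that finitely many moves suffice in an extension of the AMC in which agents commit to nested *responses* to the joint move of the uncommitted agents (Corollary 7.1).

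The difficulty lies in nesting. Without it, one can first construct a finite relational structure, and then choose each value $f(\bar a)$ as a witness for boundedly many conditions. Now consider the atom $P(f(g(x,y),x),y)$. It constrains the single element $f(u,x)$ against *every* $y$ with $g(x,y)=u$, and in a finite algebra there can be many such $y$. Our elements therefore carry *charts*, which recognize former arguments by hashing and are inherited when functions are applied. Hashing produces false matches, so charts can contradict each other. We settle such conflicts in favour of the older chart, and show that a chart is then never overruled on the terms for which it was created.

**Related Work.** Resolution decision procedures for $\mathcal E^+$ and $\mathcal S^+$ are given in [9, 10, 18], and for guarded clauses in [7]. Tammet [22] uses resolution to build finite models for several solvable classes. Much other work on model building produces descriptions of infinite models [6]. Finite models are known to exist for satisfiable sets of unit clauses [5, 16] and of monadic shallow linear Horn clauses [23].

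In the function-free setting, the finite model property is known for the Gödel class [4, 14], the Maslov class [1], the guarded fragment [3, 13] and the triguarded fragment [20]. Our amalgamation condition adapts disjoint $n$-amalgamation, from which Kruckman [21] derives finite models for relational theories. Fiuk [11] constructs guarded models with hash functions. Fiuk, Kieroński and Michielini [12] use paradoxical tournaments for Maslov's class $\overline K$, which our results do not subsume. We use both devices, with tournaments in the role of the colours of [17]. The new ingredients are the inheritance of charts and the rule for settling conflicts between them.

**Organization.** Section 2 introduces covering clauses, and Section 3 recalls ordered resolution. Section 4 proves the finite model criterion. We apply it to syntactic classes in Section 5, to saturations in Section 6, and to the AMC in Section 7.

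## 2 Covering Clauses

We work in first-order logic without equality. A *clause* is a finite set of literals, read as a universally quantified disjunction. A term is *compound* if it is not a variable. The *size* of a clause set is the number of occurrences of variables, function symbols and predicate symbols in it.

**Definition 2.1.** A clause is *covering* if each non-ground compound term occurring in it, at any depth, contains all variables of the clause. A literal $L$ is *weakly covering* if the clause $\{L\}$ is covering. A clause set is covering if all its clauses are.

**Example 2.2.** The clause
$$\neg R(x,y)\lor R(f(g(x,y),x),y)\lor P(f(g(y,x),a))$$
is covering. The clause $P(f(x))\lor R(x,y)$ is not, although its literals are weakly covering. The literal $R(y,f(x))$ is not weakly covering. Skolemizing any relational $\forall^*\exists^*$-sentence produces covering clauses, so the covering condition alone does not guarantee finite models.

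**Remark 2.3.** Equational completeness [17] requires that every solution of an equation between relevant argument tuples factor through their most general unifier. The atom $P(f(x,y))$ gives rise to the equation $f(x,y)=f(x',y')$, so $f$ would have to be injective. No finite algebra with at least two elements has an injective binary operation. The problem does not arise in [17], where each variable of an atom is itself an argument of that atom.

**Notation 2.4.** Fix a finite covering clause set $S$ and a number $n\ge2$ that is at least its size. The function symbols are those of $S$ and one additional constant. The predicate symbols are those of $S$ and possibly finitely many others, all of arity at most $n$. Let $G$ consist of the additional constant and the ground terms occurring in $S$. This set is closed under subterms.

Let $I$ be a set of at most $n$ variables. We define $U(I)$ as the least set of terms that includes $I\cup G$ and contains $f(t_1,\dots,t_r)$ whenever $t_1,\dots,t_r\in U(I)$ and every variable of $I$ occurs in some $t_i$. In particular, $U(\emptyset)$ consists of all ground terms.

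Terms in $U(I)\setminus(I\cup G)$ are *proper*. A proper term contains all variables of $I$. The *weight* $|t|$ is $0$ for $t\in I\cup G$, and a proper term $f(t_1,\dots,t_r)$ has weight $1+\sum_i|t_i|$. Let $U_n(I)$ be the set of terms in $U(I)$ of weight at most $n$.

We write $\mathsf{At}(I)$, $\mathsf{At}_n(I)$ and $\mathsf{Fl}(I)$ for the sets of atoms with arguments in $U(I)$, $U_n(I)$ and $I\cup G$, respectively. Atoms in $\mathsf{Fl}(I)$ are *flat*. An atom in $\mathsf{At}(I)$ is *full* if it contains all variables of $I$. The remaining atoms have no proper arguments, and form the *boundary*
$$\partial I=\bigcup_{J\subsetneq I}\mathsf{Fl}(J).$$
An *interpretation* of a set of atoms assigns a truth value to each of them.

An *$I$-instance* of $C\in S$ is a clause $C\eta$, where $\eta$ maps the variables of $C$ into $I\cup G$ and takes every element of $I$ as a value. A substitution $\rho\colon J\to U(I)\setminus G$ is *spanning* if every variable of $I$ occurs in some $\rho(x)$.

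**Lemma 2.5.**

1. *The atoms of an $I$-instance belong to $\mathsf{At}_n(I)$.*
2. *A spanning substitution $\rho\colon J\to U(I)\setminus G$ maps $U(J)\setminus G$ into $U(I)\setminus G$, and full atoms to full atoms. Composites of spanning substitutions are spanning.*

*Proof.* (1) The ground terms of $C$ are in $G$. Any other compound term $s$ of $C$ contains all variables of $C$, so $s\eta$ contains all of $I$. By induction, $s\eta\in U(I)$, and its weight is at most the number of occurrences of function symbols in $s$.

(2) If an expression contains all variables of $J$, then its image contains all variables of $I$. This gives the statement on atoms and, by induction on terms, shows that $\rho$ maps $U(J)$ into $U(I)$. A term outside $G$ is either ground and left unchanged, or its image has a subterm $\rho(x)\notin G$. So its image is outside $G$. The statement on composites follows. ∎

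For an interpretation $H$ of $\mathsf{At}(I)$ and a spanning substitution $\rho$, we thus have an interpretation $H\circ\rho$ of $\mathsf{At}(J)$, given by $(H\circ\rho)(\alpha)=H(\alpha\rho)$.

## 3 Preliminaries: Ordered Resolution

We recall ordered resolution with selection [2], in a form with implicit factoring. Let $\succ$ be a strict partial order on atoms that is *stable*: $\alpha\succ\alpha'$ implies $\alpha\sigma\succ\alpha'\sigma$ for all substitutions $\sigma$. In each clause, either one negative literal is *selected* or nothing is. A literal is *eligible* if it is selected, or if nothing is selected and its atom is $\succ$-maximal in the clause.

The inference rule is
$$(\mathit{OR})\quad\frac{\Gamma\lor\alpha_1\lor\dots\lor\alpha_r\qquad \neg\alpha'_1\lor\dots\lor\neg\alpha'_s\lor\Delta}{(\Gamma\lor\Delta)\sigma}\qquad(r,s\ge1).$$
Here the premises are renamed apart, and $\sigma$ is a most general unifier of all $\alpha_i$ and $\alpha'_j$. There are two side conditions.

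1. Nothing is selected in the left premise, and no atom of $\Gamma\sigma$ is greater than $\alpha_1\sigma$.
2. Either some $\neg\alpha'_j$ is selected, or nothing is selected in the right premise and no atom of $\Delta\sigma$ is greater than $\alpha_1\sigma$.

A clause $D$ *subsumes* $C$ if $D\theta\subseteq C$ for some substitution $\theta$.

**Definition 3.1.** A possibly infinite clause set $N$ is a *saturation* of $S$ if every clause of $S$, and every conclusion of $(\mathit{OR})$ from premises in $N$, is a tautology or is subsumed by a member of $N$. A saturation is *principal* if, in each of its clauses, every eligible literal contains all variables of the clause.

The clauses of $N$ need not be covering.

## 4 Local Families and Finite Models

We now state and prove the model construction principle.

**Definition 4.1.** A *local family* for $S$ assigns to each set $I$ of at most $n$ variables a set $\mathcal H(I)$ of interpretations of $\mathsf{At}(I)$, subject to the following conditions.

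- **(L1)** Every member of $\mathcal H(I)$ satisfies all $I$-instances of clauses of $S$.
- **(L2)** If $H\in\mathcal H(I)$ and $\rho\colon J\to U(I)\setminus G$ is spanning, then $H\circ\rho\in\mathcal H(J)$.
- **(L3)** Let $\beta$ be an interpretation of $\partial I$. If for every $J\subsetneq I$ the restriction of $\beta$ to $\mathsf{Fl}(J)$ extends to a member of $\mathcal H(J)$, then $\beta$ extends to a member of $\mathcal H(I)$.

For $I=\emptyset$, condition (L3) says that $\mathcal H(\emptyset)\neq\emptyset$. By (L2), the family is invariant under renaming, so we may use arbitrary objects as variables.

For a structure $\mathfrak A$ and a valuation $\nu$ of $I$ in $\mathfrak A$, we write $\mathfrak A_\nu$ for the induced interpretation of $\mathsf{At}(I)$. Note that $\mathfrak A_\nu\circ\rho=\mathfrak A_{\nu'}$, where $\nu'(x)$ is the value of $\rho(x)$ under $\nu$.

**Theorem 4.2 (Finite model criterion).** *A finite equality-free covering clause set $S$ has a finite model if and only if it has a local family, possibly with additional predicate symbols. If there is a local family with at most $\pi\ge1$ predicate symbols in total, then $S$ has a model with domain $M$ such that*
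$$\log|M|\le\pi\cdot2^{O(n^3\log n)}.$$

*Proof of 'only if'.* Expand a finite model $\mathfrak A$ by one unary predicate for each element, true of just that element. Let $\mathcal H(I)$ consist of all $\mathfrak A_\nu$. Then (L1) and (L2) hold. In (L3), any $\nu$ will do if $|I|\le1$. If $|I|\ge2$, then the new unary atoms in $\partial I$ determine a valuation $\nu$, and $\mathfrak A_\nu$ extends $\beta$. ∎

For the rest of this section, fix a local family $\mathcal H$. We construct a finite model $\mathfrak M$.

**Colours.** Erdős [8] showed that for every $m$ there is a tournament with $2^{O(m)}$ vertices in which every set of at most $m$ vertices is dominated by a single vertex. Take such a tournament for $m=n^2$, and call its vertices *colours*. Domination is irreflexive and asymmetric.

**Charts and records.** Put $X_p=\{x_1,\dots,x_p\}$ for $0\le p\le n$. Let $R$ be a number, to be fixed shortly. A *chart* $h$ consists of

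- a colour,
- a hash index $i_h\in\{1,\dots,R\}$,
- a variable set $X^h$, which is one of $X_0,\dots,X_n$, and
- an interpretation $H^h$ of $\mathsf{At}_n(X^h)$.

We write $h'\rhd h$, and call $h$ *older* than $h'$, if the colour of $h'$ dominates that of $h$.

A *record* is a non-empty sequence $(h_1,t_1),\dots,(h_l,t_l)$ of charts $h_i$ and proper terms $t_i\in U_n(X^{h_i})$ such that
$$h_j\rhd h_i\quad\text{and}\quad|t_i|>|t_j|\qquad\text{whenever }i<j.$$
Thus $l\le n$. We say that the record *holds* the charts $h_1,\dots,h_l$. The domain $M$ is the disjoint union of $G$ and the set of all records.

**Hash functions.** Choose $R\ge n^{10n}$ to be at least the number of possibilities for an entry $(h,t)$ when the hash index is ignored. A term of weight at most $n$ is a tree with at most $n^2+1$ nodes, if members of $G$ count as leaves, and there are $O(n)$ labels. So $|\mathsf{At}_n(X_p)|\le\pi\cdot2^{O(n^3\log n)}$, and we can take $\log R\le\pi\cdot2^{O(n^3\log n)}$. There are at most $R^2$ entries, whence $|M|+1\le R^{3n}$. This is the claimed size bound.

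**Lemma 4.3.** *There are maps $\chi_1,\dots,\chi_R\colon M\to X_n$ such that every $A\subseteq M$ with $|A|\le n$ is mapped bijectively onto $X_{|A|}$ by some $\chi_i$.*

*Proof.* Choose the maps independently and uniformly at random. A given map works for a given set with probability at least $n^{-n}$. There are at most $R^{3n^2}$ sets, so the probability of failure is at most $R^{3n^2}e^{-R/n^n}$. This is less than $1$, because $R/\ln R\ge\sqrt R\ge n^{5n}>3n^{n+2}$. ∎

Fix such maps. Each chart $h$ induces a partial map $e_h$ from $M$ to $U_n(X^h)$:
$$e_h(a)=\begin{cases}a&\text{if }a\in G,\\ t&\text{if }(h,t)\text{ is an entry of the record }a,\\ \chi_{i_h}(a)&\text{if }a\text{ is a record holding only charts older than }h,\text{ and }\chi_{i_h}(a)\in X^h.\end{cases}$$
The cases are mutually exclusive.

A chart $h$ *reads* a set $A$ of records if $e_h$ is defined on all of $A$ and some member of $A$ holds $h$. From now on, we also use records as variables. If $h$ reads $A$ and $|A|\le n$, then $e_h$ restricts to a spanning substitution $A\to U(X^h)\setminus G$, since one of its values is proper.

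**Lemma 4.4.** *Let $A$ be a set of records.*

1. *Suppose that $h$ and $h'$ read $A$, and that $h'\rhd h$. Then every $a\in A$ holding $h'$ also holds $h$. Moreover, $|e_h(a)|\ge|e_{h'}(a)|$ for all $a\in A$, with strict inequality if $a$ holds $h'$.*
2. *The charts that read $A$ are linearly ordered by $\rhd$.*

*Proof.* Let distinct charts $h,h'$ read $A$, and let $a\in A$ hold $h'$. Since $e_h(a)$ is defined, either $a$ holds $h$ or $h\rhd h'$. In both cases, $h$ and $h'$ are comparable.

If $h'\rhd h$, asymmetry excludes the second case. Then $h$ precedes $h'$ in $a$, and $|e_h(a)|>|e_{h'}(a)|$. On members of $A$ that do not hold $h'$, the map $e_{h'}$ takes values of weight $0$. This proves (1).

For transitivity, let $h''\rhd h'\rhd h$ all read $A$. By (1), a member of $A$ holding $h''$ holds all three charts, in the order $h,h',h''$. Hence $h''\rhd h$. ∎

**Predicates.** We choose $H_A\in\mathcal H(A)$ for every set $A$ of at most $n$ records, by induction on $|A|$. An atom $P(b_1,\dots,b_r)$ over $M$ receives its truth value in $\mathfrak M$ from $H_A$, where $A=\{b_1,\dots,b_r\}\setminus G$. We maintain the invariant
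$$H_A\text{ agrees with }\mathfrak M\text{ on }\mathsf{Fl}(A).\tag{1}$$

When we reach $A$, the atoms in $\partial A$ already have truth values. By (1) for the proper subsets of $A$, and by (L3), some member of $\mathcal H(A)$ agrees with these values.

If $h$ reads $A$, we say that $H\in\mathcal H(A)$ *follows* $h$ if
$$H(\alpha)=H^h(\alpha e_h)\qquad\text{for all }\alpha\in\mathsf{At}(A)\text{ with }\alpha e_h\in\mathsf{At}_n(X^h).$$
Go through the charts that read $A$, oldest first. *Keep* a chart $h$ at $A$ if some member of $\mathcal H(A)$ agrees with $\mathfrak M$ on $\partial A$, follows $h$, and follows all charts kept at $A$ so far. At the end, choose $H_A\in\mathcal H(A)$ so that it agrees with $\mathfrak M$ on $\partial A$ and follows all kept charts. This establishes (1) for $A$.

**Operations.** For each set $A$ of at most $n$ records, choose a chart $h_A$ as follows.

- Its colour dominates the colours of all charts held by members of $A$. There are at most $n^2$ of these.
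- Its variable set is $X_{|A|}$, and its hash function maps $A$ bijectively onto $X_{|A|}$.
- Its interpretation is the restriction of $H_A$ to $\mathsf{At}_n(A)$, transported along this bijection.

On $A$, the map $e_{h_A}$ is then exactly this bijection.

Let $f$ be an $r$-ary function symbol and $b_1,\dots,b_r\in M$. If all $b_i$ and the term $f(b_1,\dots,b_r)$ belong to $G$, then that term is the value of $f^{\mathfrak M}(b_1,\dots,b_r)$. Otherwise, put $A=\{b_1,\dots,b_r\}\setminus G$. The value is then the sequence of entries
$$\bigl(h,\ f(e_h(b_1),\dots,e_h(b_r))\bigr),\tag{2}$$
where $h$ runs through the charts kept at $A$, oldest first, followed by $h_A$. Entries whose term has weight greater than $n$ are omitted.

This sequence is a record. All its terms are proper. By Lemma 4.4, the kept charts are correctly ordered, and their terms have strictly decreasing weights, all at least $2$. The last term has weight $1$, and all kept charts are older than $h_A$.

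This completes the definition of $\mathfrak M$. Every term in $G$ evaluates to itself.

**Lemma 4.5 (Truth lemma).** *Let $A$ be a set of at most $n$ records. For $t\in U(A)$, let $[t]\in M$ be the value of $t$ when each $a\in A$ denotes itself. Then an atom $P(t_1,\dots,t_r)\in\mathsf{At}_n(A)$ is true under $H_A$ if and only if $\mathfrak M\models P([t_1],\dots,[t_r])$.*

*Proof.* Put $h=h_A$, and identify each $a\in A$ with the variable $e_h(a)$. Then $H^h$ is the restriction of $H_A$ to $\mathsf{At}_n(A)$. Call $t\in U_n(A)$ *good* if it satisfies the following conditions.

- **(G1)** $e_h([t])$ is defined and equals $t$.
- **(G2)** If $t$ is proper and $[t]$ holds a chart $h_0$ older than $h$, then $h_0$ is kept at $A$ and $e_{h_0}([t])=t\,e_{h_0}$.

Here $t\,e_{h_0}$ is the result of substituting $e_{h_0}(a)$ for each $a\in A$ in $t$. By (G1), distinct good terms have distinct values. Also, for good $t$, we have $[t]\in G$ exactly when $t\in G$, and $[t]$ holds $h$ exactly when $t$ is proper.

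*Claim.* Let $T$ be a set of at most $n$ good terms outside $G$, at least one of them proper. Put $B=\{[t]\mid t\in T\}$. Then $h$ reads $B$, and:

(i) Every chart $h_0$ that reads $B$ and is older than $h$ is kept at $A$, and satisfies $e_{h_0}([t])=t\,e_{h_0}$ for all $t\in T$.

(ii) The chart $h$ is kept at $B$, and every $\alpha\in\mathsf{Fl}(B)$ has the truth value $H_A(\alpha e_h)$ in $\mathfrak M$.

*Proof of the claim.* By (G1), $h$ reads $B$. For (i), let $t\in T$ be proper. Then $[t]$ holds $h$, so it holds $h_0$ by Lemma 4.4, and (G2) applies. For $t\in A$, the required equation is trivial.

We prove (ii) by induction on $|T|$. By (L2), the interpretation
$$H^*=H_A\circ(e_h|_B)$$
belongs to $\mathcal H(B)$. We show that it witnesses that $h$ is kept at $B$.

First, $H^*$ agrees with $\mathfrak M$ on $\partial B$. Indeed, the variables of an atom $\alpha\in\partial B$ are the values of some $T'\subsetneq T$. If $T'$ contains a proper term, the induction hypothesis applies. Otherwise $T'\subseteq A$, so $\alpha e_h=\alpha\in\mathsf{Fl}(A)$, and (1) applies.

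Second, $H^*$ follows $h$, because $H^h$ is a restriction of $H_A$.

Third, $H^*$ follows every chart $h_0$ that reads $B$ and is older than $h$. By (G1) and (i), we have $\alpha e_{h_0}=(\alpha e_h)e_{h_0}$ for all $\alpha\in\mathsf{At}(B)$. Also by (i), $H_A$ follows $h_0$. Whenever $\alpha e_{h_0}\in\mathsf{At}_n(X^{h_0})$, we therefore have
$$H^*(\alpha)=H_A(\alpha e_h)=H^{h_0}\bigl((\alpha e_h)e_{h_0}\bigr)=H^{h_0}(\alpha e_{h_0}).$$

So $h$ is kept at $B$, and $H_B$ follows $h$. For $\alpha\in\mathsf{Fl}(B)$ we have $\alpha e_h\in\mathsf{At}_n(A)$, so $H_B(\alpha)=H_A(\alpha e_h)$. Together with (1), this proves the claim.

Next we show by structural induction that all $t\in U_n(A)$ are good. This is clear for $t\in A\cup G$. Let $t=f(t_1,\dots,t_r)$ be proper, with all $t_i$ good.

Suppose that no $t_i$ is proper. Then the arguments outside $G$ are exactly the members of $A$, and $t\notin G$. So $[t]$ is given by (2) for the set $A$. Its last entry is $(h,t)$. Its other entries have the form $(h_0,t\,e_{h_0})$ with $h_0$ kept at $A$. Hence $t$ is good.

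Suppose that some $t_i$ is proper. Apply the claim to $T=\{t_1,\dots,t_r\}\setminus G$. The value $[t]$ is given by (2) for the corresponding set $B$. By (ii), $h$ is kept at $B$. Its entry is $(h,t)$, and is not omitted since $|t|\le n$. This gives (G1).

For (G2), let $[t]$ hold a chart $h_0$ older than $h$. A member of $B$ holds $h$, so $h_B\rhd h$, and asymmetry gives $h_0\ne h_B$. Hence $h_0$ is kept at $B$, and in particular reads $B$. By (i), it is kept at $A$, and the term in its entry is $f(t_1e_{h_0},\dots,t_re_{h_0})=t\,e_{h_0}$.

The lemma now follows from (1) if no argument of the atom is proper, and from (ii) otherwise. ∎

*Proof of Theorem 4.2, 'if'.* Let $C\in S$, and let $\eta$ be a valuation of its variables in $M$. Let $A$ be the set of values of $\eta$ outside $G$. Read as a substitution, $\eta$ yields an $A$-instance $C\eta$. By Lemma 2.5, its atoms lie in $\mathsf{At}_n(A)$. By (L1), it is true under $H_A$. By Lemma 4.5, $\mathfrak M$ satisfies $C$ under $\eta$. ∎

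## 5 The Classical Classes, With Nested Terms

For several syntactic classes, a local family can be read off from an arbitrary model. A *guard* of a clause is a negative literal that contains all variables of the clause and whose arguments are variables or ground terms.

**Theorem 5.1.** *Let $S$ be a finite satisfiable equality-free clause set whose literals are weakly covering. Suppose that one of the following holds.*

*(a) In every clause, each literal contains either all variables of the clause or at most one variable.*

*(b) $S$ is triguarded: every clause has a guard or has at most two variables.*

*(c) $S$ is Krom: every clause has at most two literals.*

*Then $S$ has a model of size at most doubly exponential in a polynomial of the size of $S$.*

*Proof.* We first make $S$ covering. Suppose that a literal $L$ contains a non-ground compound term, and that its variables $\bar y$ are not all the variables of its clause. Replace $L$ by a new atom $Q(\bar y)$, and add the clause $\neg Q(\bar y)\lor L$. Doing this for all such literals preserves satisfiability and each of (a), (b) and (c). The size grows linearly, and every model of the new set is a model of the old one.

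Now fix $\mathfrak A\models S$. In each case we give a local family and apply Theorem 4.2.

*Case (a).* Let $\mathcal H(I)$ consist of the interpretations that agree with some $\mathfrak A_\nu$ on all full atoms and on all atoms with at most one variable. An $I$-instance contains only such atoms, so (L1) holds.

A spanning substitution maps full atoms to full atoms. It maps an atom with at most one variable either to another such atom or, if the variable is replaced by a proper term, to a full atom. This gives (L2).

For (L3) with $|I|\le1$, the boundary contains only ground atoms, on which $\beta$ agrees with $\mathfrak A$. So any $\mathfrak A_\nu$ extends $\beta$. If $|I|\ge2$, then for each $x\in I$ the restriction of $\beta$ to $\mathsf{Fl}(\{x\})$ is realized by an element $\nu(x)$ of $\mathfrak A$. Extend $\beta$ by interpreting the full atoms as in $\mathfrak A_\nu$.

*Case (b).* Call an interpretation of $\mathsf{At}(I)$ *realized* if it equals some $\mathfrak A_\nu$. Call it *sparse* if $|I|\ge3$ and, for some $\nu$,

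- it agrees with $\mathfrak A_\nu$ on every atom in which at most one distinct variable appears as an argument, and
- it falsifies every full atom in which two distinct variables appear as arguments.

Occurrences inside compound terms do not count as arguments here. Let $\mathcal H(J)$ consist of all $H\circ\rho$, where $H$ is a realized or sparse interpretation of some $\mathsf{At}(I)$ and $\rho\colon J\to U(I)\setminus G$ is spanning. Then (L2) holds by Lemma 2.5.

We claim that for each $H\circ\rho\in\mathcal H(J)$, either it is realized, or $|J|\ge3$ and it falsifies all full flat atoms. We may assume that $H$ is sparse. If at most one variable appears among the values of $\rho$, then $H\circ\rho=\mathfrak A_\nu\circ\rho$ is realized. Otherwise two distinct variables are values of $\rho$. Since $\rho$ is spanning and $|I|\ge3$, we then have $|J|\ge3$. The image of a full flat atom is full and has these two variables as arguments, so it is false.

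The claim gives (L1). Realized interpretations satisfy all instances. If $|J|\ge3$, then every $J$-instance has a guard, whose atom is full and flat.

For (L3), note that all members of $\mathcal H(J)$ with $|J|\le2$ are realized. We can therefore choose $\nu$ as in case (a). If $|I|\le2$, then $\mathfrak A_\nu$ extends $\beta$. If $|I|\ge3$, extend $\beta$ to the full atoms as prescribed by the definition of sparseness. The result is sparse, because boundary atoms are flat and $\beta$ agrees with $\mathfrak A_\nu$ on each $\mathsf{Fl}(\{x\})$.

*Case (c).* We first add predicates for projections. For each flat literal $\ell$, up to renaming, and each proper subset $Y$ of its variables, add a predicate $D_{\ell,Y}$ of arity $|Y|$. Interpret it in $\mathfrak A$ by existentially quantifying the other variables of $\ell$. Repeat this for literals with the new predicates. Arities decrease, so the process stops after at most $n$ rounds, with $2^{n^{O(1)}}$ predicates in total.

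Call two literals *compatible* if some $\mathfrak A_\nu$ makes both true. For convenience, count $\top$ as a literal that is always true. Let $\mathcal H(I)$ consist of the interpretations in which any two true literals are compatible. Then (L2) is immediate. Condition (L1) holds because $\mathfrak A\models S$ and clauses have at most two literals.

For (L3), we first show that any two literals $\ell_1,\ell_2$ true under $\beta$ are compatible. Let their variable sets be $J_1,J_2\subsetneq I$, and put $Y=J_1\cap J_2$. If $Y=J_1$, both literals are over $\mathsf{Fl}(J_2)$, and the hypothesis on $\beta$ applies. Otherwise, let $\delta$ be the atom $D_{\ell_1,Y}(Y)$, which lies in both $\mathsf{Fl}(J_1)$ and $\mathsf{Fl}(J_2)$. Since $\ell_1$ and $\neg\delta$ are incompatible, $\beta$ makes $\delta$ true. So some valuation satisfies both $\delta$ and $\ell_2$. Changing it on $J_1\setminus Y$, we satisfy $\ell_1$ as well.

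Now extend $\beta$ to the countably many full atoms, one at a time, preserving compatibility. This is always possible. If $\alpha$ were incompatible with a true literal $\ell_1$, and $\neg\alpha$ with a true literal $\ell_2$, then $\ell_1$ and $\ell_2$ would be incompatible. ∎

We recall two classes from [9, 10]. In $\mathcal E^+$, all literals are weakly covering, and any two literals of a clause have equal or disjoint sets of variables. In $\mathcal S^+$, every compound term other than a constant contains all variables of its clause, and every literal contains all of these variables or at most one.

**Corollary 5.2.** *Every finite satisfiable clause set in $\mathcal E^+$ or $\mathcal S^+$ has a finite model, of at most doubly exponential size.*

*Proof.* The class $\mathcal S^+$ falls under case (a). A clause in $\mathcal E^+$ is a disjunction of variable-disjoint parts, within each of which all literals have the same variables. A model of the clause satisfies one of these parts. Fix a model, replace each clause by such a part, and apply case (a). ∎

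**Remark 5.3.** Skolemization turns equality-free relational $\exists^*\forall^2\exists^*$-sentences into sets of type (a), and Krom $\exists^*\forall^*\exists^*$-sentences into sets of type (c). It turns the usual normal forms of equality-free two-variable, guarded and triguarded sentences into sets of type (b). Theorem 5.1 thus contains the finite model theorems for these classes as the case of unnested terms. Case (b) also includes the guarded clauses with nested terms of [7].

## 6 Finite Models From Ordered Resolution

We next derive amalgamation from saturation. The argument is the model construction of Bachmair and Ganzinger [2], carried out over a prescribed boundary.

**Theorem 6.1.** *Let $S$ be a finite equality-free covering clause set of size at most $n\ge 2$. Suppose that, for some stable order and some selection of literals, $S$ has a principal saturation without the empty clause. Then $S$ has a model with at most $2^{2^{O(n^3\log n)}}$ elements.*

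*Proof.* Let $N$ be the saturation. Let $N(I)$ be the set of all substitution instances of clauses of $N$ whose atoms lie in $\mathsf{At}(I)$. Let $\mathcal H(I)$ consist of the interpretations that satisfy $N(I)$. By Theorem 4.2, it suffices to show that $\mathcal H$ is a local family.

An $I$-instance of a clause of $S$ is a tautology or includes a member of $N(I)$, so (L1) holds. A spanning substitution maps $N(J)$ into $N(I)$, so (L2) holds.

Let $\beta$ be as in (L3). By propositional compactness, it suffices to treat a finite set $F\subseteq\mathsf{At}(I)$. We need an interpretation of $F$ that agrees with $\beta$ and satisfies the set $N_F$ of those clauses of $N(I)$ whose atoms lie in $F$.

Extend $\succ$ on $F$ to a linear order. Give the boundary atoms their values under $\beta$, and treat the full atoms in increasing order. Make a full atom $\alpha$ true exactly when some clause *produces* it. This means that there is an instance $\Gamma\lor\alpha\in N_F$ of a clause without a selected literal, such that all atoms of $\Gamma$ precede $\alpha$ and $\Gamma$ is false.

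Give the $i$-th atom of $F$ the rank $2^i$. The rank of a clause is the sum of the ranks of its atoms. Suppose that some member of $N_F$ is false, and choose one of least rank, say $E=C\theta$ with $C\in N$. It is not empty.

If the variables of $E$ form a proper subset $J$ of $I$, then all its atoms lie in $\mathsf{Fl}(J)$, and $E\in N(J)$. The hypothesis on $\beta$ then makes $E$ true. So $E$ contains all variables of $I$.

Let $L\in E$ be the instance of the selected literal of $C$, if there is one, and otherwise the literal with the greatest atom. By stability, $L$ is an instance of an eligible literal. Since $N$ is principal, $L$ contains all variables of $E$, so its atom $\alpha$ is full. If $L$ were positive, then $E$ would produce $\alpha$ and be true. Hence $E=\neg\alpha\lor\Delta$, where $\alpha$ is true and does not occur in $\Delta$. Let $\Gamma\lor\alpha=C'\theta'$ produce $\alpha$, with $C'\in N$.

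Apply $(\mathit{OR})$ to $C'$ and $C$, resolving all literals of $C'$ that are instantiated to $\alpha$ against all literals of $C$ that are instantiated to $\neg\alpha$. The side conditions hold by the choice of $L$, the definition of production, and stability. The conclusion has $\Gamma\lor\Delta$ as an instance. This instance is false, so the conclusion is not a tautology. It is therefore subsumed by a member of $N$.

Consequently, some subset of $\Gamma\lor\Delta$ belongs to $N_F$. It is false. Its rank is less than that of $E$, because $\alpha$ has been removed and only atoms preceding $\alpha$ have been added. This contradicts the choice of $E$. ∎

Both conditions on variables are needed.

**Proposition 6.2.** *Theorem 6.1 becomes false if the saturation is not required to be principal. It also becomes false if a single term of $S$ may omit a single variable of its clause, even when the saturation is finite.*

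*Proof.* The clauses
$$R(x,f(x)),\qquad\neg R(x,x),\qquad\neg R(x,y)\lor\neg R(y,z)\lor R(x,z)$$
are covering and satisfiable. Their closure under $(\mathit{OR})$ is therefore a saturation without the empty clause. They have no finite model.

For the second statement, we adapt a known infinity axiom [6, 23]. Consider
$$R(a,f(f(y))),\qquad\neg R(x,y)\lor R(y,f(x)),\qquad\neg R(x,x),\qquad\neg R(x,f(x)).$$
Every literal contains all variables of its clause. Only the term $f(x)$ in the second clause violates the covering condition.

Select nothing, and put $\alpha\succ\alpha'$ if $\alpha$ has more symbols than $\alpha'$ and at least as many occurrences of each variable. Then the negative literal of the second clause is never resolved upon. The only inferences are those of the second clause with the third and the fourth. They yield the fourth and the third clause, respectively. So the set is its own principal saturation.

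In a finite model, we would have $f^i(a)=f^j(a)$ for some $j\ge i+2$. The first clause gives $R(a,f^{j-i}(a))$. Two applications of the second clause show that $R(x,y)$ implies $R(f(x),f(y))$. Hence $R(f^i(a),f^j(a))$, contradicting the third clause. ∎

## 7 The AMC With Explicit Responses

We return to concurrent games. In [17], a modality $[C,O]$ commits a coalition $D$, disjoint from $C$, to one of the named joint moves in $O$. We allow these moves to depend on what the other agents do.

In addition to named moves, we admit *response symbols*. At each state, a response symbol denotes a function from the moves of specified agents to the moves of a specified agent. The members of the finite set $O$ are now tuples $(o_j)_{j\in D}$ of well-sorted terms. These terms are built from named moves, response symbols, and variables $x_i$ for the moves of the agents $i\notin D$. We require that *every non-ground compound subterm contain all of these variables*. For example, with uncommitted agents $1$ and $2$, the commitment
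$$\bigl(\mathsf{Monitor}\colon\mathsf{report}(x_1,x_2),\ \ \mathsf{Server}\colon\mathsf{react}(\mathsf{report}(x_1,x_2))\bigr)$$
says that the server acts on the monitor's report.

Let $E$ be the set of agents outside $C\cup D$, and let $\mathit{out}$ be the outcome function at a state. For a set $Y$ of states, $[C,O]Y$ holds at that state if
$$\exists x_C\,\forall x_E\ \bigwedge_{o\in O}\mathit{out}\bigl(x_C,x_E,o(x_C,x_E)\bigr)\in Y.$$
The modality $\langle C,O\rangle$ is the dual. Propositional atoms, Boolean operators and fixpoints are as in [17]. We allow $E=\emptyset$ without restricting $O$.

**Corollary 7.1.** *Let $\varphi$ be a formula of this logic over a finite set of agents, and consider a game structure with a finite state set $W$ and arbitrary non-empty move sets. Then there is a structure on $W$ with finite move sets in which $\varphi$ has the same extension. The number of moves is computably bounded in terms of $\varphi$, $|W|$ and the number of agents.*

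*Proof.* We treat each state separately. Encode its outcome function by predicates $P_w$ for $w\in W$, with the clauses $\bigvee_wP_w(\bar x)$ and $\neg P_w(\bar x)\lor\neg P_{w'}(\bar x)$ for $w\neq w'$. Write $Y(\bar t)$ for $\bigvee_{w\in Y}P_w(\bar t)$.

Consider all modalities of $\varphi$, their duals, and all $Y\subseteq W$. As in [17], we Skolemize the resulting statements that hold at the state, using fresh symbols each time. For $[C,O]Y$, add the clause
$$Y\bigl(c_C,x_E,o(c_C,x_E)\bigr)$$
for each $o\in O$. For $\langle C,O\rangle Y$, add the clause
$$\bigvee_{o\in O}Y\bigl(x_C,g_E(x_C),o(x_C,g_E(x_C))\bigr).$$
All clauses are covering, and each literal contains all variables of its clause.

The given game is a many-sorted model of these clauses. We obtain a one-sorted model on the product of the move sets: each symbol reads the appropriate components of its arguments, and each function writes its result into the appropriate component of its value.

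Theorem 5.1(a) now yields a finite model of computably bounded size. Use its domain as the move set of every agent. Since duals were included, the old and the new game agree on each modality of $\varphi$ for every $Y\subseteq W$. Keep the valuation of propositional atoms. By induction, all subformulae of $\varphi$ retain their extensions under every valuation of the fixpoint variables. ∎

The modalities are monotone predicate liftings, so the logic is a coalgebraic $\mu$-calculus. Every satisfiable formula of such a logic has a model whose number of states is exponentially bounded in its closure size and alternation depth [15]. Together with Corollary 7.1, this leaves finitely many structures to inspect, so satisfiability is decidable.

## 8 Conclusions

We have characterized finite satisfiability of equality-free covering clause sets by an amalgamation property. The criterion gives doubly exponential models for $\mathcal E^+$, for $\mathcal S^+$, and for triguarded and Krom clause sets with weakly covering literals. It also turns every principal saturation of a covering set that avoids the empty clause into a finite model. Pulling such a model back to the ground terms gives a Herbrand model whose relations are finite unions of products of regular tree languages.

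Two extensions remain open. Theorem 6.1 admits only subsumption and tautologies as redundancy, since general redundancy can involve instances outside $\mathsf{At}(I)$. Also, the clauses arising from Maslov's class $\overline K$ are not covering. By Proposition 6.2, a common generalization will need further restrictions on the terms that omit variables.
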